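# Projective Composition without Orthogonality: A Sharp Threshold for Objects at Unspecified Locations

Claude

*Autonomous unpublished manuscript*

## Abstract

Bradley et al. (2025) proved that adding diffusion scores composes concepts that occupy orthogonal subspaces, such as objects at prescribed, disjoint locations. We ask what happens when the locations are left unspecified, so that every concept acts on every pixel. The composed densities can then concentrate on images in which the objects have merged. We show that the reverse-diffusion sampler behaves very differently from these densities.

For finitely supported concepts on an empty background, its possible outputs are exactly the images that equal the sum of their unique nearest points in the concepts. For localized objects with arbitrary appearance distributions, success on a large canvas is decided by one overlap parameter $\kappa$, and the threshold is $\kappa=1$, far from orthogonality. Below the threshold, composing $k$ objects over $L$ locations has total-variation error $\tilde O(k^2L^{-\gamma})$, where $\gamma=(1-\kappa)^2/(1+\kappa^2)$. Both the exponent $\gamma$ and the length-generalization limit $k\approx L^{\gamma/2}$ are sharp. Finally, Feynman–Kac reweighting can destroy a successful composition even when the scores are exact.

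## 1 Introduction

Suppose one diffusion model draws a red square somewhere on a black canvas, and another draws a square of a second color. We combine their scores linearly, following Liu et al. (2022) and Du et al. (2023), with the empty canvas as background. We would like to get two squares at independent locations. When do we?

If the two colors are orthogonal, this is an instance of the *Factorized Conditionals* of Bradley et al. (2025), and the sampler is exact. Otherwise their analysis is discouraging. For positively correlated colors, the composition of the noisy distributions rewards images in which the squares coincide, by a factor exponential in the inverse noise variance. They use this to construct a badly behaved annealing path, and they report that composing red with yellow always produced one yellow square.

However, the sampler does not follow that path, so its output remains to be determined. Let the colors be $c_1,c_2$, with $\langle c_1,c_2\rangle>0$, let there be $L$ locations, and put

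$$\kappa=\frac{\langle c_1,c_2\rangle}{\min(|c_1|^2,|c_2|^2)},\qquad \gamma(\kappa)=\frac{(1-\kappa)^2}{1+\kappa^2}. \tag{1}$$

We prove that the squares merge with probability one if $\kappa\ge1$, and with probability $L^{-\gamma(\kappa)+o(1)}$ if $\kappa<1$. Red and yellow have exactly $\kappa=1$. Two distinct colors of equal norm always have $\kappa<1$, so they compose on a large enough canvas however similar they are.

Here is the intuition. At signal-to-noise ratio $s$, model $j$ commits to a location once the log-likelihood ratio there reaches about $\log L$. Its own emerging object supplies evidence $s|c_j|^2/2$. The other object supplies evidence $s(\langle c_1,c_2\rangle-|c_j|^2/2)$. If $\kappa<1$, each model commits to its own location first, and it stays there although the composed density strongly prefers a merger. The rest of the paper turns this into a theorem for general objects.

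### 1.1 Contributions and Organization

Section 3 defines the sampler and expresses its law as a mixture. Section 4 identifies which images it can generate, with no assumption of independence or locality (Theorem 4.2). Section 5 proves our main result, that score addition achieves projective composition on a large canvas whenever $\kappa<1$ (Theorem 5.3), and shows that the threshold cannot be moved (Theorem 5.4). Section 6 proves that the error exponent and the number of composable objects are sharp (Theorems 6.1 and 6.2). Section 7 draws consequences for earlier experiments and for correctors. Complete proofs are in the appendices.

## 2 Related Work

**Guarantees for composition.** Bradley et al. (2025, Theorem 5.3 and Lemma 7.1) prove correct sampling for Factorized Conditionals, up to an orthogonal change of coordinates. With an empty background, this requires the concepts to span orthogonal subspaces. Their feature-space Theorem 6.1 gives no sampler. Our two-color model extends the two-location example behind their Lemma 7.2. Mitra et al. (2026) bound the error of a composed score under an assumption on interactions between factors. We know of no earlier guarantee with vanishing error for concepts that act on the same pixels with a fixed positive correlation.

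**What the uncorrected sampler produces.** Soiffer et al. (2026) solve the composed ODE for commuting Gaussians. Chidambaram et al. (2024) analyze guidance for simple mixtures, and Pavasovic et al. (2025) argue that the distortion caused by guidance vanishes in high dimension. Theorem 4.2 has relatives for other modifications of the score. Smoothed scores generate barycenters of training points (Scarvelis et al., 2023), and local scores generate locally consistent patch mosaics (Kamb & Ganguli, 2024). Liao (2026) studies terminal support under score errors.

**Correctors.** MCMC steps (Du et al., 2023) and Feynman–Kac weights (Skreta et al., 2025; Kim et al., 2026) make the sampler track the composed densities. Soiffer et al. (2026) find that such weights amplify score estimation error. The failure in Section 7.2 involves no estimation error.

**Techniques.** We use the stochastic-localization form of diffusion (Montanari, 2023). Commitment at time of order $\log L$ is the random-energy transition (Derrida, 1981) identified in single diffusion models by Biroli et al. (2024). Our upper bound uses fractional moments in the style of Gallager (1965), a maximum-likelihood integral of Shtarkov (1987), and the Bayes identity associated with Nishimori (2001).

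## 3 The Sampler and Its Target

### 3.1 The Composed Sampler

Let $p_1,\dots,p_k$ be distributions with compact supports $S_1,\dots,S_k\subset\mathbb R^n$, and let the background be the empty image, $p_b=\delta_0$. Write $p^t=p*\mathcal N(0,tI)$. The composition operator of Bradley et al. is

$$\mathcal C[\vec p^{\,t}]\propto p_b^t\prod_i \frac{p_i^t}{p_b^t}.$$

We study the reverse SDE driven by $\nabla\log\mathcal C[\vec p^{\,t}]$, started from infinite noise.

Let $X_s$ be its state at noise variance $t=1/s$, and let $Y_s=sX_s$. Define

$$\Lambda_s(x)=e^{\langle x,Y_s\rangle-s|x|^2/2},\qquad h_i=\int\Lambda_s\,dp_i,\qquad w_i(dx)=\frac{\Lambda_s(x)\,p_i(dx)}{h_i},\qquad m_i=\int x\,w_i(dx).$$

Thus $w_i$ is the posterior of model $i$, and $m_i$ is its denoiser. The composed score is $s(\sum_i m_i-X_s)$, so the sampler is

$$dY_s=\sum_i m_i\,ds+dB_s,\qquad Y_0=0. \tag{2}$$

The drift is bounded and Lipschitz in $Y_s$. We write $Q$ for the law of the path $Y$. The *output* is $X_\infty=\lim_{s\to\infty}Y_s/s$, when this exists.

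### 3.2 Independent Superposition

For a tuple $\mathbf x=(x_1,\dots,x_k)$, put $\Sigma\mathbf x=\sum_ix_i$ and $e(\mathbf x)=\sum_{i<j}\langle x_i,x_j\rangle$. Let $\pi=p_1\otimes\dots\otimes p_k$. Our target is the *independent superposition*, the law of $\Sigma\mathbf x$ under $\pi$. For Factorized Conditionals, this is the distribution that Bradley et al. obtain.

Let $P_z$ be the law of the path $sz+B_s$, with expectation $\mathbb E_z$. An exact diffusion model for the target would have path law

$$P=\int P_{\Sigma\mathbf x}\,\pi(d\mathbf x).$$

By contrast, multiplying Gaussian densities gives

$$\mathcal C[\vec p^{\,t}]\propto\int e^{e(\mathbf x)/t}\,\mathcal N(\Sigma\mathbf x,tI)\,\pi(d\mathbf x), \tag{3}$$

which concentrates on maximally overlapping tuples as $t\to0$. The following rearrangement of the Feynman–Kac identity (Skreta et al., 2025) compares $Q$ directly with $P$.

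**Lemma 3.1 (Mixture Formula).** *On paths up to any finite time $T$,*

$$Q=\int e^{-I_T(\mathbf x)}P_{\Sigma\mathbf x}\,\pi(d\mathbf x),\qquad I_T(\mathbf x)=\int_0^T\Big(\sum_{i<j}\langle m_i,m_j\rangle-e(\mathbf x)\Big)ds.$$

*Proof.* Itô's formula gives $d\log h_i=\langle m_i,dY\rangle-\frac12|m_i|^2ds$. By Girsanov's theorem,

$$\frac{dQ}{dP_0}=\prod_i h_i\cdot\exp\Big(-\int_0^T\sum_{i<j}\langle m_i,m_j\rangle\,ds\Big). \tag{4}$$

Now substitute $\prod_ih_i=\int\Lambda_T(\Sigma\mathbf x)e^{Te(\mathbf x)}\pi(d\mathbf x)$ and $\Lambda_T(z)=dP_z/dP_0$. ∎

## 4 Which Scenes Can Be Generated?

A distribution $\hat p$ is a *projective composition* with respect to maps $\Pi_i$ if $\Pi_i\sharp\hat p=\Pi_i\sharp p_i$ for all $i$ (Bradley et al., 2025, Definition 4.1). That definition leaves the maps free. The sampler turns out to select a natural family of them.

**Definition 4.1 (Recoverable Scenes).** Let $\Pi_i(z)$ be the set of points of $S_i$ nearest to $z$. A tuple $\mathbf x$, or its sum $z=\Sigma\mathbf x$, is *recoverable* if $\Pi_i(z)=\{x_i\}$ for every $i$.

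**Theorem 4.2 (Outputs of Score Addition).**

1. *Almost surely, every limit point $z$ of $X_s$ satisfies $z\in\Pi_1(z)+\dots+\Pi_k(z)$.*
2. *If the $S_i$ are finite, the output exists and is recoverable almost surely. For every recoverable $z=\Sigma\mathbf x$,*

$$Q(X_\infty=z)=\pi(\mathbf x)\,\mathbb E_z\big[e^{-I_\infty(\mathbf x)}\big]>0. \tag{5}$$

For finite concepts, then, a scene can be generated exactly when each model, shown the whole scene, picks out its own contribution. Even a tie makes the scene impossible.

*Proof (Sketch).* The unnormalized composed log-density, divided by $s$, is bounded above. It drifts upward unless the state is close to a sum of posterior samples, which gives part 1. At a tie, Brownian fluctuations eventually favor one competitor and the drift amplifies its lead. Appendix A gives the full proof. ∎

## 5 Projective Composition on a Large Canvas

Theorem 4.2 allows the probabilities of scenes to be badly distorted. We now show that the distortion disappears when the objects have many places to go.

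### 5.1 Defining the Setting

**Definition 5.1 (Localized Concepts).** A *canvas* is a graph on $L\ge2$ positions, with distance $d$, whose closed neighborhoods $\Gamma(v)$ have at most $D$ elements. The concepts are *$(D,R)$-localized* if each $x_i\sim p_i$ comes with a random position $v_i$ such that:

1. $\Pr(v_i=v)\le D/L$ for every $v$, and $1\le|x_i|\le R$.
2. $x_i\in W_{i,v_i}$, where the $W_{i,v}$ are fixed subspaces of dimension at most $D$.
3. $W_{i,u}\perp W_{j,v}$ for all $i,j$ whenever $d(u,v)\ge2$.

The lower bound on the norm is a normalization, since rescaling all objects only changes time in (2). Shape, size and color may have any joint distribution, discrete or continuous.

**Examples.** In the *translation model*, the image is a square pixel torus with $L$ pixels. Each concept has a fixed, compactly supported distribution of nonzero patches of a fixed size. It places one patch uniformly at random, and two positions are adjacent if their patches intersect. In the *slot model*, the image consists of $L$ orthogonal slots, and concept $i$ puts a fixed color $c_i$ in a uniformly random slot. This graph has no edges, and $D=1$.

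**Definition 5.2 (Overlap).** Let $b_j=\min_{x\in S_j}|x|$. The *overlap* $\kappa$ is the least nonnegative number such that

$$\langle x,x'\rangle\le\frac{\kappa}{1+\kappa}\big(|x'|^2+\kappa\,b_j^2\big)\qquad\text{for all } i\ne j,\ x\in S_i,\ x'\in S_j. \tag{6}$$

If the norm is constant within each concept, (6) reads $\langle x,x'\rangle\le\kappa|x'|^2$, which agrees with (1). In general, $\kappa<1$ is equivalent to $|x|^2-|x-x'|^2<b_j^2$ for all such $x,x'$. That is, model $j$ removes less squared error by imitating another model's object than by explaining its own faintest one.

### 5.2 When Does Score Addition Work?

**Theorem 5.3 (Composition without Orthogonality).** *Let $p_1,\dots,p_k$ be $(D,R)$-localized with overlap $\kappa<1$. There is a constant $C$, depending only on $D,R,\kappa$, such that*

$$\mathrm{TV}(Q,P)\le\varepsilon:=C\,k^2L^{-\gamma(\kappa)}(\log L)^{D+1}.$$

*With probability at least $1-\varepsilon$, the output exists and is recoverable. The joint law of $(\Pi_1(X_\infty),\dots,\Pi_k(X_\infty))$ is within $\varepsilon$ of $p_1\otimes\dots\otimes p_k$ in total variation.*

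Since $\Pi_i\sharp p_i=p_i$, the output is approximately a projective composition for the nearest-point maps, with independent projections. The bound covers the entire trajectory. In particular, it still applies if the concepts and the background are all blurred by $\mathcal N(0,\tau^2I)$, which amounts to stopping at $s=\tau^{-2}$.

*Proof (Sketch).* Most tuples are well separated, so $e(\mathbf x)=0$. By Lemma 3.1, it suffices to show that the denoisers rarely overlap when shown a noisy version of such a scene. Bayes' rule reduces this to bounding the weight that one model places near another model's object. Two fractional moments bound that weight, and their orders can be chosen so that the exponential dependence on $s$ cancels. What remains is $L^{-\gamma(\kappa)}$. Appendix B gives the full proof. ∎

**Theorem 5.4 (Sharp Threshold).** *In the translation model, fix $k$ and the patch distributions, and let $L\to\infty$. If $\kappa<1$, then $\mathrm{TV}(Q,P)\to0$. If $\kappa>1$, there is a set of scenes that the sampler almost surely never outputs and whose target probability stays bounded away from zero.*

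The proof is in Appendix C.

*Remark 5.5.* These concepts need not be Factorized Conditionals in any linear feature space, since that would force the spans of the $S_i$ to be linearly independent. For example, take a horizontal and a vertical grayscale domino with pixel values $(2,1)$. Neither has a vanishing Fourier coefficient, so the translates of each span the whole image space. They have $\kappa=4/5$, and hence compose as $L\to\infty$.

## 6 Collisions and Length-Generalization

We now show that Theorem 5.3 is tight in the slot model. By Theorem 4.2, the output assigns one slot to each color. We say there is a *collision* if two colors share a slot.

**Theorem 6.1 (Collision Exponent).** *Take two colors with $\langle c_1,c_2\rangle>0$, define $\kappa$ by (1), and let $\delta_L$ be the collision probability.*

1. *If $\kappa\ge1$, then $\delta_L=1$ for every $L$.*
2. *If $\kappa<1$, then $\delta_L=L^{-\gamma(\kappa)+o(1)}$ as $L\to\infty$.*

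The exponent interpolates between the chance rate $1/L$ at $\kappa=0$ and certain collision at $\kappa=1$.

**Theorem 6.2 (Limit of Length-Generalization).** *Fix $\kappa\in(0,1)$ and $\alpha\in(0,\frac12)$. Take $k=\lfloor L^\alpha\rfloor$ unit colors with all pairwise inner products equal to $\kappa$, and let $L\to\infty$.*

1. *If $\alpha<\gamma(\kappa)/2$, then $\mathrm{TV}(Q,P)$ and the collision probability tend to $0$.*
2. *If $\alpha>\gamma(\kappa)/2$, then both tend to $1$.*

Independently placed objects avoid each other until $k\approx\sqrt L$. Score addition therefore fails well before crowding would explain it. At $\kappa=1/2$, the limit is $k\approx L^{1/10}$.

*Proof (Sketch).* The upper bounds follow from Theorem 5.3. For the lower bounds, we find a time at which one model's own object is unusually hard to see, while noise makes another object resemble it. Balancing the costs of these two deviations gives $\gamma(\kappa)$. Appendix D proves both theorems. ∎

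## 7 Practical Implications

### 7.1 Connections with Prior Observations

**Red and yellow.** For the colors $(1,0,0)$ and $(1,1,0)$ we have $\kappa=1$. By Theorem 6.1, the output is always a single square of color $(2,1,0)$, which clips to yellow. This agrees with the experiment of Bradley et al., although they used learned scores and DDIM, while our theorem concerns exact scores and the SDE. The theorem also predicts that dimming the yellow by any fixed factor restores composition on a large enough canvas.

**The cosine heuristic.** Bradley et al. suggest predicting success from the cosine between the concepts' mean differences from the background. In the slot model, this is the cosine between $c_1$ and $c_2$, for every $L$. It can mislead in both directions. Colors of equal norm compose at any cosine below one. Colors with an arbitrarily small positive cosine always collide if one is sufficiently brighter. The overlap $\kappa$ accounts for relative brightness as well as angle.

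### 7.2 Correctors Can Undo a Composition

For two concepts, the Feynman–Kac weight of a run is $\omega_T=\exp\int_0^T\langle m_1,m_2\rangle\,ds$. By Lemma 3.1, reweighting by $\omega_T$ gives $X_T$ the law (3) with $t=1/T$.

**Corollary 7.1 (More Particles, More Collisions).** *In Theorem 6.1, let $\kappa<1$. Run $M$ independent copies of the sampler, and select one with probability proportional to $\omega_T$. As $T\to\infty$, the probability of selecting a run that ends in a collision tends to $1-(1-\delta_L)^M$. For $M=\lfloor L^\mu\rfloor$ and $L\to\infty$, this tends to $0$ if $0\le\mu<\gamma(\kappa)$, and to $1$ if $\mu>\gamma(\kappa)$.*

*Proof.* By Theorem 4.2, each run ends at a recoverable tuple, so its denoisers converge exponentially fast. Hence $\omega_T$ stays bounded on runs without a collision and diverges on runs with one. In the limit, a colliding run is selected whenever one exists. ∎

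The corrector does what it was designed to do. The difficulty lies in its target (3), and the plain sampler succeeds because it does not track that target.

## 8 Conclusion

Freedom of location gives a mechanism for projective composition that needs no orthogonality. It works up to a sharp overlap threshold, with a sharp error exponent and a sharp limit on the number of objects. Our results assume exact scores, additive objects and the reverse SDE, and convergence is slow when $\kappa$ is near one. Finding the corresponding exponent for deterministic samplers, and treating cluttered backgrounds, remain open.

## A Proof of Theorem 4.2

Write $w=w_1\otimes\dots\otimes w_k$ and $m=\sum_im_i$.

### A.1 Limit Points

Define

$$g_s(\mathbf x)=e(\mathbf x)-\tfrac12|X_s-\Sigma\mathbf x|^2,\qquad \varphi_s=\int|X_s-\Sigma\mathbf x|^2\,w(d\mathbf x),$$

$$\Psi_s=\sum_i\log h_i-\frac{|Y_s|^2}{2s}=\log\int e^{sg_s}\,d\pi.$$

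Then $\Psi_s/s\le\max e$. Since $dw/d\pi=e^{sg_s-\Psi_s}$ and $\mathrm{KL}(w\|\pi)\ge0$, we also have

$$\frac{\Psi_s}{s}\le\int g_s\,dw=\sum_{i<j}\langle m_i,m_j\rangle-\frac{\varphi_s}2.$$

Itô's formula gives

$$d\Psi_s=\langle m-X_s,dB_s\rangle+\Big(\tfrac12|m-X_s|^2+\sum_{i<j}\langle m_i,m_j\rangle-\frac n{2s}\Big)ds.$$

Thus the drift of $\Psi_s/s$ is at least $\varphi_s/(2s)-n/(2s^2)$. Its martingale part is square integrable on $[1,\infty)$, and $\Psi_1$ is integrable. Taking expectations and using the upper bound on $\Psi_s/s$, we get

$$\int_1^\infty\varphi_s\,\frac{ds}s<\infty\quad\text{almost surely}. \tag{7}$$

Suppose $X_{s_l}\to z$ with $s_l\to\infty$. By (7), there are times $s_l'\ge s_l$ with $s_l'/s_l\to1$ and $\varphi_{s_l'}\to0$. Since $m$ is bounded and $B_s/s\to0$, we also have $X_{s_l'}\to z$.

Take a weak subsequential limit of $w$ along these times. Because $w_i(dx)\propto e^{-s|X_s-x|^2/2}p_i(dx)$, the limit is supported on $\prod_i\Pi_i(z)$. Because $\varphi_{s_l'}\to0$, it is supported on $\{\Sigma\mathbf x=z\}$. This proves part 1.

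### A.2 Ties Are Impossible

Now let the $S_i$ be finite. The path $(X_s)_{s\ge1}$ is bounded and continuous, so its limit set is connected. By part 1 that set is finite, and therefore $X_s$ converges.

Fix $z$ with $Q(X_\infty=z)>0$, and set

$$Z_s=Y_s-sz,\qquad \Delta_{\mathbf x}=\Sigma\mathbf x-z,\qquad \ell_{\mathbf x}=\tfrac12\sum_i\big(|z-x_i|^2-\operatorname{dist}(z,S_i)^2\big)\ge0.$$

Then $w(\mathbf x)=\pi(\mathbf x)\exp(\langle\Delta_{\mathbf x},Z_s\rangle-s\ell_{\mathbf x}-G_s)$, where $G_s$ is the log-normalizer. Denote $w$-averages by bars. We have $dZ=\bar\Delta\,ds+dB$, and Itô's formula gives

$$G_s=M_s+A_s-\int_0^s\bar\ell,\qquad M_s=\int_0^s\langle\bar\Delta,dB\rangle,\qquad A_s=\frac12\int_0^s\big(|\bar\Delta|^2+\overline{|\Delta|^2}\big).$$

The quadratic variation of $M$ is at most $A$. Hence, almost surely, $M$ converges if $A_\infty<\infty$, and $M_s=o(A_s)$ otherwise.

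Work on the event $X_\infty=z$. There $Z_s=o(s)$, and so $G_s=o(s)$. Tuples with $\ell_{\mathbf x}>0$ have exponentially small weight, so $\int_0^\infty\bar\ell<\infty$.

Suppose $A_\infty=\infty$. Then $G_s\sim A_s\to\infty$. The tuples with $\Delta_{\mathbf x}=0$ have total weight at most $e^{-G_s}\to0$, so $\overline{|\Delta|^2}$ is eventually bounded below. Thus $A_s$ grows at least linearly, contradicting $G_s=o(s)$.

Hence $A_\infty<\infty$, and $G$ is bounded. Finiteness of the supports gives $|\bar\Delta|\le C\,\overline{|\Delta|^2}$, so $Z-B$ is bounded too. For any tuple with $\ell_{\mathbf x}=0$,

$$\langle\Delta_{\mathbf x},Z_s\rangle\le G_s-\log\pi(\mathbf x).$$

Therefore $\langle\Delta_{\mathbf x},B_s\rangle$ is bounded above with positive probability, which forces $\Delta_{\mathbf x}=0$. So every tuple in $\prod_i\Pi_i(z)$ sums to $z$. Each factor must then be a singleton, and $z$ is recoverable.

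### A.3 Output Probabilities

Let $z=\Sigma\mathbf x$ be recoverable. By (4), the density of $Q$ with respect to $P_z$ up to time $T$ is

$$f_T=\pi(\mathbf x)\,e^{-I_T(\mathbf x)}/w(\mathbf x).$$

On every path with $X_s\to z$, recoverability implies that $w(\mathbf x)\to1$ exponentially fast. On such paths, $I_\infty(\mathbf x)$ is finite and $f_T\to\pi(\mathbf x)e^{-I_\infty(\mathbf x)}$.

With $f=\limsup f_T$ along the integers, the Lebesgue decomposition along a filtration states that $Q(A)=\mathbb E_z[f\mathbf 1_A]+Q(A\cap\{f=\infty\})$ (Durrett, 2019, Theorem 4.3.5). Taking $A=\{X_s\to z\}$, which has $P_z$-probability one, gives (5). ∎

## B Proof of Theorem 5.3

Constants depend only on $D,R,\kappa$. We regard $p_j$ and $w_j$ as measures on objects labeled by their positions, and write $w_j(v)$ for the weight of position $v$. We may assume $k^2D^4\le L/2$, since otherwise the bound is trivial.

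### B.1 Reduction to Separated Scenes

Call a tuple *separated* if its positions have pairwise distances at least $4$. A ball of radius $3$ has at most $D^3$ positions, so

$$\pi(\text{not separated})\le k^2D^4/L.$$

Any single object is non-orthogonal to at most one member of a separated tuple.

Separated tuples are recoverable. Indeed, let $z=\Sigma\mathbf x$, and let $x'\in S_j\setminus\{x_j\}$ have position $v$. If $d(v,v_j)\le1$, then $|z-x'|^2-|z-x_j|^2=|x_j-x'|^2>0$. Otherwise, (6) and $\kappa<1$ give

$$|z-x'|^2-|z-x_j|^2=|x'|^2+|x_j|^2-2\langle x',z\rangle>0.$$

It therefore suffices to bound $\mathrm{TV}(Q,P)$.

Let $\mathbb P$, with expectation $\mathbb E$, describe the following experiment: draw $\mathbf x$ from $\pi$ conditioned on separation, and set $Y_s=s\Sigma\mathbf x+B_s$. Put

$$J=\int_0^\infty\sum_{i<j}\langle m_i,m_j\rangle_+\,ds.$$

For separated tuples, $I_T\le J$. Lemma 3.1 gives $Q(A)\ge\pi(\text{separated})\,\mathbb E[\mathbf 1_Ae^{-J}]$ for every event $A$ determined in finite time. These events form a generating algebra, so

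$$\mathrm{TV}(Q,P)\le k^2D^4/L+\mathbb E\min(1,J). \tag{8}$$

Let $F_j$ be the set of positions at distance at least $4$ from every $v_i$ with $i\ne j$. Given the other objects $\mathbf x_{-j}$, the law of $x_j$ under $\mathbb P$ is $p_j(\cdot\mid F_j)$, and $p_j(F_j)\ge\frac12$.

### B.2 The Weight of a Wrong Position

**Lemma B.1.** *Let $\mu$ be a measure of mass at most $D/L$, supported on vectors of norm at most $R$ in a subspace $W$ of dimension at most $D$. For $a\in\mathbb R^n$ and $0<\theta\le1$,*

$$\mathbb E_a\Big(\int\Lambda_s\,d\mu\Big)^\theta\le C(1+s)^{D/2}L^{-\theta}\exp\Big(s\theta\sup_{x\in\operatorname{supp}\mu}\Big[\langle x,a\rangle-\frac{1-\theta}2|x|^2\Big]\Big).$$

*Proof.* Bound the integral by $(D/L)\sup_x\Lambda_s(x)$, and write

$$\Lambda_s(x)^\theta=e^{\langle\theta x,B_s\rangle-s|\theta x|^2/2}\;e^{s\theta[\langle x,a\rangle-(1-\theta)|x|^2/2]}.$$

Let $g$ be the projection of $B_s/\sqrt s$ onto $W$. Uniformly in $x$, the first factor is at most $\exp\big(\frac12|g|^2-\frac12(|g|-R\sqrt s)_+^2\big)$. The expectation of this bound is

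$$(2\pi)^{-\dim W/2}\int_We^{-(|g|-R\sqrt s)_+^2/2}\,dg\le C(1+s)^{D/2}.\qquad∎$$

**Lemma B.2.** *For $\eta\in[\kappa,1)$, every concept $j$ and every position $v$,*

$$\mathbb E\big[w_j(v)\,\mathbf 1\{d(v,v_j)\ge2\}\,\big|\,\mathbf x_{-j}\big]\le C(1+s)^DL^{-\gamma(\eta)}e^{-c_\eta s},$$

*where $c_\eta=\frac{1-\eta}{1+\eta}\big(\frac{\eta^2}{1+\eta}-\frac{\kappa^2}{1+\kappa}\big)\ge0$.*

*Proof.* Choose

$$\theta=\frac{1-\eta}{1+\eta},\qquad\beta=\frac{1+\eta^2}{1+\eta},$$

so that $1-\theta\le\beta\le1$. Let $a=\sum_{i\ne j}x_i$ and $F=F_j\setminus\Gamma(v)$. Let $K$ and $H$ be the integrals of $\Lambda_s\,dp_j$ over objects positioned at $v$ and in $F$, respectively. Then

$$H\,w_j(v)\le\min(H,K)\le K^\theta H^{1-\theta}.$$

An object $x$ positioned in $F$ is orthogonal to $a$, so $dP_{a+x}/dP_a=\Lambda_s(x)$ up to time $s$. The conditional expectation in the lemma therefore equals

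$$\frac{\mathbb E_a[H\,w_j(v)]}{p_j(F_j)}\le2\,\mathbb E_a[K^\theta]\;\mathbb E_a[H^{1-\theta}].$$

Here $K$ and $H$ are independent because they depend on orthogonal projections of $B_s$.

An object at $v$ overlaps at most one summand of $a$. Lemma B.1, inequality (6), and $\frac{1-\theta}2=\frac\eta{1+\eta}\ge\frac\kappa{1+\kappa}$ give

$$\mathbb E_a[K^\theta]\le C(1+s)^{D/2}L^{-\theta}\exp\Big(s\theta b_j^2\frac{\kappa^2}{1+\kappa}\Big).$$

Next, split $H$ by position. Subadditivity of $t\mapsto t^\beta$ and Lemma B.1 give

$$\mathbb E_a[H^\beta]\le C(1+s)^{D/2}L^{1-\beta}e^{-s\beta(1-\beta)b_j^2/2}.$$

By Jensen's inequality, $\mathbb E_a[H^{1-\theta}]\le(\mathbb E_a[H^\beta])^{(1-\theta)/\beta}$. The lemma now follows from $b_j\ge1$ and the identities

$$\frac{(1-\theta)(1-\beta)}2=\theta\,\frac{\eta^2}{1+\eta},\qquad\theta-\frac{(1-\theta)(1-\beta)}\beta=\gamma(\eta).\qquad∎$$

### B.3 Bounding the Total Overlap

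By localization,

$$\langle m_i,m_j\rangle_+\le R^2\sum_{d(u,v)\le1}w_i(u)\,w_j(v). \tag{9}$$

**Late times.** Since $d(v_i,v_j)\ge4$, every term in (9) has $d(u,v_i)\ge2$ or $d(v,v_j)\ge2$. Apply Lemma B.2 with $\eta=(1+\kappa)/2$, for which $c_\eta>0$. The expected integrand of $J$ is at most $Ck^2L(1+s)^De^{-c_\eta s}$. For $T=C_0\log L$ with $C_0$ large, times after $T$ thus contribute at most $Ck^2/L$ to $\mathbb EJ$.

**Early times.** Define $U_j=w_j(F_j^c)$ and $U=\sum_jU_j$. There are at most $kD^3$ positions outside $F_j$. For each such $v$, we have $\mathbb P(d(v,v_j)\le1\mid\mathbf x_{-j})\le2D^2/L$. Lemma B.2 with $\eta=\kappa$ therefore gives

$$\mathbb E\,U(s)\le Ck^2(1+s)^DL^{-\gamma(\kappa)}. \tag{10}$$

Each term of (9) has $u\in F_i$, or $v\in F_j$, or neither. Hence

$$\sum_{i<j}\langle m_i,m_j\rangle_+\le R^2(U'+U^2),\qquad U'=\sum_{i\ne j}\sum_{u\in F_i}w_i(u)\,w_j(\Gamma(u)).$$

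For $u\in F_i$, Bayes' rule gives

$$\mathbb P(v_i=u\mid\mathbf x_{-i},Y_s)=\frac{w_i(u)}{w_i(F_i)}\ge w_i(u).$$

Since $w_j$ is a function of $Y_s$, it follows that

$$\mathbb E\,U'\le\sum_j\sum_{i\ne j}\mathbb E\,w_j(\Gamma(v_i))\le\mathbb E\,U.$$

The last step holds because the sets $\Gamma(v_i)$, $i\ne j$, are disjoint subsets of $F_j^c$.

**The quadratic term.** Let $m_{j,v}$ be the mean of $w_j$ conditioned on position $v$. Given $\mathbf x$, Itô's formula yields

$$dw_j(v)=w_j(v)\,\big\langle m_{j,v}-m_j,\ (\Sigma\mathbf x-m_j)\,ds+dB_s\big\rangle.$$

Every object $x'$ satisfies $|\langle x',\Sigma\mathbf x\rangle|\le R^2$, so the drift is at least $-4R^2w_j(v)$. Thus $e^{4R^2s}U(s)$ is a submartingale.

Let $\sigma$ be the first time that $U\ge1$. For $0\le r\le1$, optional stopping gives

$$\mathbb E\big[U(\sigma+r)\,\mathbf 1\{\sigma\le T\}\big]\ge e^{-4R^2}\,\mathbb P(\sigma\le T).$$

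Integrating over $r$ shows that $\mathbb P(\sigma\le T)\le e^{4R^2}\int_0^{T+1}\mathbb EU\,ds$. On the event $\sigma>T$, we have $U^2\le U$ throughout $[0,T]$.

Combining these estimates with (10),

$$\mathbb E\min(1,J)\le C\int_0^{T+1}\mathbb EU\,ds+\frac{Ck^2}L\le Ck^2L^{-\gamma(\kappa)}(\log L)^{D+1}.$$

Together with (8), this proves the theorem. ∎

## C Proof of Theorem 5.4

The parameters $D,R,\kappa$ do not depend on $L$ once the torus is large. The case $\kappa<1$ is therefore Theorem 5.3.

Suppose $\kappa>1$. Then (6) fails at the value $1$, so there are $i\ne j$, $x\in S_i$ and $x'\in S_j$ with

$$2\langle x,x'\rangle>|x'|^2+b_j^2.$$

Fix a small $\epsilon>0$. Consider the separated tuples in which $x_i$ is within $\epsilon$ of a translate of $x$, and $|x_j|\le b_j+\epsilon$. Their $\pi$-probability stays bounded away from zero. For such a tuple, the matching translate of $x'$ is strictly nearer to $z=\Sigma\mathbf x$ than $x_j$ is.

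We claim that $z\notin\sum_l\Pi_l(z)$, which finishes the proof by Theorem 4.2. Suppose instead that $z=\sum_ly_l$ with $y_l\in\Pi_l(z)$. Comparing $y_l$ with $x_l$ gives $2\langle y_l,z\rangle-|y_l|^2\ge|x_l|^2$, strictly for $l=j$. Summing over $l$,

$$\sum_l|y_l|^2<|z|^2.$$

On the other hand, $\langle x_l,z\rangle>0$, so each $v_l$ is within distance $1$ of the position of one of the $y$'s. By separation, no $y$ serves two different $v_l$, so this matching is a bijection. The positions of the $y$'s then have pairwise distances at least $2$. Hence the $y$'s are orthogonal and $\sum_l|y_l|^2=|z|^2$, a contradiction. ∎

## D Proofs of Theorems 6.1 and 6.2

For two colors, normalize so that $|c_2|=1\le|c_1|$. Then $\kappa=\langle c_1,c_2\rangle$. If $\kappa\ge1$ and the colors occupy different slots, then $c_2$ placed in the slot of $c_1$ is at least as near to the scene as $x_2$ is. Such a tuple is not recoverable, so Theorem 4.2 proves part 1 of Theorem 6.1.

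From now on, $0<\kappa<1$. Under $P$, the collision probability is at most $k^2/L$. The upper bounds in both theorems thus follow from Theorem 5.3. It remains to bound the collision probability under $Q$ from below.

### D.1 Common Setup

Let $z$ be the scene with color $i$ in slot $i$, and write $z(v)$ and $Y_s(v)$ for the components in slot $v$. All collision-free tuples are recoverable. By (5) and symmetry,

$$Q(\text{collision})\ge\mathbb E_z[1-e^{-I}],\qquad I=\int_0^\infty\sum_{i<j}\kappa\sum_vw_i(v)\,w_j(v)\,ds. \tag{11}$$

We work under $P_z$, and note that $w_j(v)\propto\exp\langle c_j,Y_s(v)\rangle$.

Choose $y>0$ with $(1+\kappa^2)y^2>\gamma(\kappa)$, and put

$$r=\frac{1+\kappa}{1-\kappa}\,y,\qquad\lambda=\frac{1+\kappa^2}{1-\kappa}\,y.$$

These satisfy $\lambda>1$, $r-\lambda=\kappa y$, and $\lambda-\kappa r=y$. At time $s_0=2r^2\log L$, with $\hat c_j=c_j/|c_j|$, define

$$a_{jv}=\frac{\langle\hat c_j,Y_{s_0}(v)\rangle}{2r\log L}=\langle\hat c_j,\ r\,z(v)+\xi_v\rangle.$$

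The $\xi_v$ are independent centered isotropic Gaussians, with variance $1/(2\log L)$ per coordinate. We will use that a centered Gaussian of variance $\varsigma/(2\log L)$ exceeds a fixed $u>0$ with probability $L^{-u^2/\varsigma+o(1)}$.

Fix $0<\epsilon<\kappa y$. Say that model $j$ *sits at* slot $v$ if

$$a_{jv}\ge\lambda+\epsilon\qquad\text{and}\qquad\sum_{u\ne v}L^{2r(a_{ju}-\lambda)}\le2.$$

In that case, the odds against slot $v$ under $w_j$ at time $s_0$ are at most $(2L^{-2r\epsilon})^{|c_j|}$. For large $L$, a model sits at no more than one slot.

Let $\mathcal R$ be the event that $|\langle\hat c_j,B_s(v)-B_{s_0}(v)\rangle|\le3\sqrt{\log L}$ for all $j$, $v$ and $s\in[s_0,s_0+1]$. It is independent of $Y_{s_0}$. By the reflection principle and a union bound, it has probability $1-o(1)$. On $\mathcal R$, the odds change by a factor $e^{O(\sqrt{\log L})}$ during this interval, so a model sitting at $v$ keeps $w_j(v)\ge\frac12$. For large $L$, therefore,

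$$I\ge\frac\kappa4\cdot\#\{\text{pairs of models sitting at a common slot}\}\quad\text{on }\mathcal R. \tag{12}$$

Finally, let $\psi(a)=\min(1,L^{2r(a-\lambda)})$. Suppose $a$ is Gaussian with mean $\mu$ and variance $1/(2\log L)$, where $0\le\lambda-\mu\le r$. Then $\psi(a)\le L^{2(\lambda-\mu)(a-\lambda)}$, and so

$$\mathbb E\,\psi(a)\le L^{-(\lambda-\mu)^2}. \tag{13}$$

If a sum of values of $\psi$ is below $1$, none of its terms is truncated.

### D.2 Two Colors

Write $\hat c_1=\varrho\,c_2+\sqrt{1-\varrho^2}\,c^\perp$, where $\varrho=\kappa/|c_1|$ and $c^\perp$ is a unit vector orthogonal to $c_2$. Consider the independent events

$$\langle c_2,\xi_1\rangle\ge y+\epsilon,\qquad\langle c_2,\xi_2\rangle\le-\kappa y,\qquad\langle c^\perp,\xi_1\rangle\ge0\ge\langle c^\perp,\xi_2\rangle,$$

$$\sum_{u\ge3}\big(\psi(a_{1u})+\psi(a_{2u})\big)<1.$$

By (13), the last fails with probability at most $2L^{1-\lambda^2}=o(1)$. So all four hold with probability $L^{-(y+\epsilon)^2-\kappa^2y^2+o(1)}$.

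When they hold, we have $a_{11},a_{21}\ge\lambda+\epsilon$ and $a_{12},a_{22}\le\lambda$, so both models sit at slot $1$. By (11) and (12),

$$\delta_L\ge L^{-(y+\epsilon)^2-\kappa^2y^2+o(1)}.$$

Letting $\epsilon\downarrow0$ and $(1+\kappa^2)y^2\downarrow\gamma(\kappa)$ completes the proof of Theorem 6.1. ∎

### D.3 Many Colors

Let $\alpha>\gamma(\kappa)/2$. Since $\kappa<1$, we can choose $y$ with

$$\max\Big(\alpha,\frac{\gamma(\kappa)}{1+\kappa^2}\Big)<y^2<\frac{2\alpha}{1+\kappa^2}.$$

This also ensures $\kappa y^2<\alpha$. The covariance of the $a_{jv}$ lets us write

$$a_{jv}=r\langle c_j,z(v)\rangle+\zeta_v+\zeta_{jv}.$$

Here all the $\zeta$'s are independent centered Gaussians. The $\zeta_v$ have variance $\kappa/(2\log L)$, and the $\zeta_{jv}$ have variance $(1-\kappa)/(2\log L)$. We expose them in three stages.

**Shared noise.** Call $i\le k$ a *host* if $\zeta_i\ge\kappa y$, and call $j\le k$ a *guest* if $\zeta_j\le-\kappa^2y$. These sets are disjoint. By binomial concentration, with probability $1-o(1)$ their sizes are $L^{\alpha-\kappa y^2+o(1)}$ and $L^{\alpha-\kappa^3y^2+o(1)}$, both of which diverge.

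The quantity $q_v=\mathbb E[\psi(a_{jv})\mid\zeta_v]$ is the same for all $j\ne v$. By (13),

$$\mathbb E\sum_vq_v\le L^{1-\lambda^2}+kL^{-y^2}\to0.$$

Condition on values of $(\zeta_v)$ for which the size estimates hold and $\sum_vq_v\le\frac12$. The rows $(a_{jv})_v$ are now independent. By Markov's inequality, for any fixed set of slots excluding $j$, the sum of $\psi(a_{ju})$ over that set is below $1$ with probability at least $\frac12$.

**Hosts.** A host $i$ sits at slot $i$ if $\zeta_{ii}\ge0$ and $\sum_{u\ne i}\psi(a_{iu})<1$. This has probability at least $\frac14$. So with probability $1-o(1)$, at least one eighth of the hosts sit at their own slots. Call these hosts *settled*, and condition on the hosts' rows.

**Guests.** A guest $j$ sits at the slot of a given settled host $i$ if

$$\zeta_{ji}\ge(1-\kappa)y+\epsilon,\qquad\zeta_{jj}\le-(1-\kappa)\kappa y,\qquad\sum_{u\ne i,j}\psi(a_{ju})<1.$$

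Indeed, the first two conditions give $a_{ji}\ge\lambda+\epsilon$ and $a_{jj}\le\lambda$. The three events are independent, so together they have probability at least

$$L^{-(1-\kappa)(1+\kappa^2)y^2-O(\epsilon)+o(1)}.$$

For a fixed guest, sitting at different slots gives disjoint events, and different guests are independent. The number of guests sitting with a settled host is therefore a sum of independent Bernoulli variables. Since $\kappa+\kappa^3+(1-\kappa)(1+\kappa^2)=1+\kappa^2$, its mean is at least

$$L^{2\alpha-(1+\kappa^2)y^2-O(\epsilon)+o(1)}.$$

For small $\epsilon$ this diverges, so the number of such guests diverges in probability. By (12), so does $I$, and (11) gives $Q(\text{collision})\to1$. Finally, $P(\text{collision})\le k^2/L\to0$, so $\mathrm{TV}(Q,P)\to1$. This proves Theorem 6.2. ∎
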